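# Transition to Linearity of Wide Neural Networks Does Not Need Independent Sub-models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhu and Belkin (2022) showed that a deep neural network, together with each of its pre-activations, becomes linear in an $O(1)$-neighborhood of its Gaussian initialization as the widths tend to infinity. Their proof makes the neurons of a layer asymptotically independent. Is this independence needed? We give a short proof that avoids it. By Gaussian symmetry, a fixed unit-norm combination of the pre-activations of a layer is, in distribution, exactly as non-linear as a single one. This reduces the theorem to a scalar recursion over the layers. The same recursion applies at finite width $m$, where it bounds the expected linearization error on a ball of radius $R\le\sqrt m$ by $O(R^2\sqrt{\log m/m})$.

## 1 Introduction

One explanation for the trainability of wide neural networks is that they are almost linear in their parameters near a random initialization. Jacot et al. (2018) found that the tangent kernel of an infinitely wide network does not change during training, and Lee et al. (2019) found that such a network evolves like its linearization. Liu et al. (2020) traced both facts to the network function itself. In the expansion
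$$
f(\theta)=f(\theta_0)+\nabla f(\theta_0)^T(\theta-\theta_0)+\tfrac12(\theta-\theta_0)^TH(\xi)(\theta-\theta_0),\tag{1}
$$
where $H(\xi)$ is the Hessian at an intermediate point, the last term vanishes on any ball of fixed radius around $\theta_0$ as the width grows. This is the *transition to linearity*.

Liu et al. (2022) explained the transition by treating each pre-activation as an "assembly" of the neurons below it. Their main result is that the output and all hidden pre-activations become linear when the widths tend to infinity one after another. Their induction shows that the level sets of neurons flatten into hyper-planes and that the normals of these hyper-planes become orthogonal. A change of coordinates then makes the neurons independent. How much of this structure does the theorem require?

In this paper, we prove the theorem without level sets or orthogonality. We follow a single number $\varepsilon_l$: the expected maximum, over a ball of radius $R$, of the linearization error of one pre-activation in layer $l$. If $m_l$ is the width of layer $l$ and $\lambda$ is the Lipschitz constant of the activation, then
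$$
\varepsilon_1=0,\qquad \varepsilon_{l+1}\le\lambda\,\varepsilon_l+CR^2\sqrt{\frac{\log(2m_l)}{m_l}}.\tag{2}
$$

In Section 2, one identity splits the error of an assembly into a part inherited from its sub-models and a newly created part. In Section 3, a first-derivative bound controls the new part, and Gaussian symmetry controls the inherited part. This gives Eq. (2) and completes the proof. The appendices are supplements. They recover the precise constant in the one-step estimate of Liu et al. (2022), and a uniform bound on the Hessian.

Before starting, we compare the argument with its closest relatives.

**Proofs through the backward pass.** Liu et al. (2020) bound the Hessian by norms of order-3 tensors and by the $\infty$-norms of the back-propagated gradients. These must be controlled in every layer and throughout the ball. Banerjee et al. (2022) refine this scheme for output weights of unit norm. Zhou et al. (2026) obtain bounds that are also uniform in the input, by perturbing both the forward and the backward pass. Our proof has no backward pass and never forms the Hessian. We do borrow from Liu et al. (2020) the pairing of an $\infty$-norm with a $1$-norm, used in Theorem 1.

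**Proofs through random Hessians.** Jacot et al. (2020) show that the Hessian norm vanishes along the training path by computing limits of traces of its powers. Zhu et al. (2022) treat general acyclic architectures whose largest width is polynomial in the smallest. Their recursion over neurons is the closest to ours. It applies a tail bound for matrix Gaussian series to each Hessian block. We replace matrix concentration by an equality in distribution, so the number of parameters never enters. On the other hand, we do not match their generality or their small failure probability.

**Contraction and peeling.** The first half of our Lemma 2 is the classical contraction principle (Ledoux and Talagrand, 1991, Chapter 4). Applying it layer by layer is familiar from complexity bounds for networks (Bartlett and Mendelson, 2002; Golowich et al., 2018). Our Lemma 1 is a standard estimate, with versions in Liu et al. (2020, 2022), and we prove it in full. What we believe is new is the use of contraction and rotation invariance to close a recursion on the linearization error itself.

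**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a random variable, $|X|_4=(\mathbb E X^4)^{1/4}$. For a vector-valued function, $\nabla$ is the Jacobian in the parameters. A subscript $0$ on a function of $\theta$ means its value at $\theta_0$. We fix $R>0$, let $B=\{\theta:\|\theta-\theta_0\|\le R\}$, and define
$$
Q(F):=\sup_{\theta\in B}\big|F(\theta)-F(\theta_0)-\nabla F(\theta_0)^T(\theta-\theta_0)\big|.
$$
Thus $Q(f)$ is the largest size on $B$ of the quadratic term in Eq. (1). It is a seminorm, and it vanishes on affine functions.

## 2 Assembling Dependent Models

This section is deterministic. The sub-models may share any of their parameters.

**Sub-models.** Let $\mathbf z(\theta)\in\mathbb R^m$ be differentiable, with $\|\nabla\mathbf z\|\le J$ on $B$. The sub-models are the entries of $\sigma(\mathbf z)$, where $\sigma$ acts entry-wise.

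**Assumption 1 (Activation).** The function $\sigma$ is twice differentiable, with $|\sigma'|\le\lambda$ and $|\sigma''|\le\beta$.

**Remark 1.** Liu et al. (2022) also use Lipschitz continuity and smoothness, in their Appendix C and Section 3.2 respectively. They further assume that $\sigma$ is injective, which we do not need.

**Assembly model.** Let $\mathbf w$ be a block of $m$ coordinates of $\theta$, and set
$$
F(\theta):=\frac1{\sqrt m}\,\mathbf w^T\sigma(\mathbf z(\theta)),\qquad D:=\operatorname{diag}\big(\sigma'(\mathbf z_0)\big).
$$

**Theorem 1 (Inherited and new error).** *Under Assumption 1,*
$$
\sqrt m\,Q(F)\le Q(\mathbf w_0^TD\mathbf z)+R^2\Big(\frac\beta2\|\mathbf w_0\|_\infty J^2+\lambda J\Big).\tag{3}
$$

*Proof.* Let $\mathbf r:=\sigma(\mathbf z)-\sigma(\mathbf z_0)-D(\mathbf z-\mathbf z_0)$. Then
$$
\sqrt m\,F=\mathbf w^T\sigma(\mathbf z_0)+\mathbf w_0^TD(\mathbf z-\mathbf z_0)+\mathbf w_0^T\mathbf r+(\mathbf w-\mathbf w_0)^T\big(\sigma(\mathbf z)-\sigma(\mathbf z_0)\big).
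$$
The first term is linear in $\theta$, and the second contributes $Q(\mathbf w_0^TD\mathbf z)$. Taylor's theorem in each entry gives $\|\mathbf r\|_1\le\frac\beta2\|\mathbf z-\mathbf z_0\|^2$, and $\|\mathbf z-\mathbf z_0\|\le J\|\theta-\theta_0\|$ on $B$. Hence the sum of the last two terms has absolute value at most
$$
\Big(\frac\beta2\|\mathbf w_0\|_\infty J^2+\lambda J\Big)\|\theta-\theta_0\|^2 .
$$
In particular, this sum has value and gradient zero at $\theta_0$, so it equals its own Taylor remainder. The triangle inequality for $Q$ gives Eq. (3). $\square$

The sub-models enter the new error only through $\sum_i(z_i-z_{i,0})^2\le J^2R^2$. Independence is one way to bound this sum, but a Lipschitz bound on the whole vector $\mathbf z$ is enough.

**Example: One hidden layer.** Let $\mathbf z=W\mathbf x/\sqrt d$ with $\mathbf x\in\mathbb R^d$. This is linear in $W$, so nothing is inherited, and $J=\|\mathbf x\|/\sqrt d$. Hence $Q(F)=O\big(R^2(1+\|\mathbf w_0\|_\infty)/\sqrt m\big)$.

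## 3 Deep Neural Networks as Assemblies of Dependent Models

**Setup.** Fix an input $\mathbf x\in\mathbb R^d$ and put $m_0=d$. The network is
$$
\alpha^{(0)}=\mathbf x,\qquad \mathbf z^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}}\in\mathbb R^{m_l},\qquad \alpha^{(l)}=\sigma(\mathbf z^{(l)})\qquad(1\le l\le L),
$$
with output $f=\mathbf z^{(L)}$. The vector $\theta$ lists the entries of all the matrices $W^{(l)}$, and $\theta_0$ is standard Gaussian. Neurons in the same layer are exchangeable, so
$$
\varepsilon_l:=\mathbb E\,Q\big(z^{(l)}_i\big)
$$
does not depend on $i$. We also put $J_l:=\sup_B\|\nabla\mathbf z^{(l)}\|$. Both $J_l$ and the seminorm $\mathbf v\mapsto Q(\mathbf v^T\mathbf z^{(l)})$ depend only on $W_0^{(1)},\dots,W_0^{(l)}$. They are therefore independent of $W_0^{(l+1)}$.

**Assumption 2 (Widths).** Every hidden width is at least $R^2$, and $m_{l+1}\le\kappa m_l$ for $1\le l\le L-2$, where $\kappa$ is a constant.

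**Remark 2.** This is no restriction in the setting of Liu et al. (2022), where first $m_1\to\infty$, then $m_2\to\infty$, and so on. Such a sequential limit depends only on widths with $m_1\ge\dots\ge m_{L-1}\ge R^2$. The assumption also allows equal widths.

Below, $C$ denotes constants that depend only on $L,\lambda,\beta,\sigma(0),\kappa$ and $\|\mathbf x\|/\sqrt d$. We quote two textbook facts. If $G\in\mathbb R^{a\times b}$ and $\mathbf g\in\mathbb R^n$ have independent standard Gaussian entries, then for $t\ge0$,
$$
\mathbb P\big(\|G\|>\sqrt a+\sqrt b+t\big)\le2e^{-t^2/2},\qquad \mathbb E\|\mathbf g\|_\infty\le\sqrt{2\log(2n)}.\tag{4}
$$
See Vershynin (2010, Corollary 5.35) and Boucheron et al. (2013, Section 2.5).

**Overview of the argument.** Each $z_i^{(l+1)}$ is an assembly model, with $\mathbf z=\mathbf z^{(l)}$ and with $\mathbf w$ the $i$-th row of $W^{(l+1)}$. We take expectations in Eq. (3), using one property of layer $l$ for each of its two terms.

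### 3.1 Base case: The first layer

The vector $\mathbf z^{(1)}$ is linear in $\theta$. Hence $\varepsilon_1=0$ and $J_1=\|\mathbf x\|/\sqrt d$.

### 3.2 From one layer to the next

**Property 1: A whole layer is $O(1)$-Lipschitz.** This controls the new error.

**Lemma 1.** *Under Assumptions 1 and 2, $|J_l|_4\le C$ for $1\le l\le L-1$.*

*Proof.* Let $A_l:=\|\alpha_0^{(l)}\|/\sqrt{m_l}$. Given the first $l$ layers, $\mathbf z_0^{(l+1)}\sim\mathcal N(0,A_l^2I)$. Since $|\sigma(t)|\le|\sigma(0)|+\lambda|t|$, and $\mathbb E\|\mathbf g\|^4\le3n^2$ in $\mathbb R^n$, we get $|A_{l+1}|_4\le|\sigma(0)|+2\lambda|A_l|_4$. Hence $|A_l|_4\le C$ for all $l$.

Let a dot denote the derivative in a unit direction at a point of $B$. Then
$$
\sqrt{m_l}\;\dot{\mathbf z}^{(l+1)}=W^{(l+1)}\dot\alpha^{(l)}+\dot W^{(l+1)}\alpha^{(l)}.
$$
Here $\|W^{(l+1)}\|\le\|W_0^{(l+1)}\|+R$ and $\|\dot W^{(l+1)}\|\le1$, while $\|\dot\alpha^{(l)}\|\le\lambda J_l$ and $\|\alpha^{(l)}\|\le\sqrt{m_l}A_l+\lambda RJ_l$. Therefore
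$$
J_{l+1}\le\lambda M_lJ_l+A_l,\qquad M_l:=\frac{\|W_0^{(l+1)}\|+2R}{\sqrt{m_l}}.\tag{5}
$$
For $l\le L-2$, Eq. (4) and Assumption 2 give $|M_l|_4\le C$. Since $M_l$ is independent of $J_l$, we obtain $|J_{l+1}|_4\le C|J_l|_4+C$, and the lemma follows by induction. $\square$

**Property 2: A combination of pre-activations behaves like a single one.** This controls the inherited error.

**Lemma 2.** *Let $\mathbf w_0$ be a row of $W_0^{(l+1)}$ and let $D=\operatorname{diag}(\sigma'(\mathbf z_0^{(l)}))$. Under Assumption 1,*
$$
\mathbb E\,Q\big(\mathbf w_0^TD\mathbf z^{(l)}\big)\le\lambda\sqrt{m_l}\;\varepsilon_l .
$$

*Proof.* Write $q(\mathbf v):=Q(\mathbf v^T\mathbf z^{(l)})$. The pair $(q,D)$ is independent of $\mathbf w_0$.

We first remove $D$. Condition on $(q,D)$, and let $\mathbf g$ be an independent copy of $\mathbf w_0$. The vector $D\mathbf w_0+(\lambda^2I-D^2)^{1/2}\mathbf g$ has the same law as $\lambda\mathbf w_0$. Since $q$ is convex, Jensen's inequality in $\mathbf g$ gives
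$$
\mathbb E\,q(D\mathbf w_0)\le\lambda\,\mathbb E\,q(\mathbf w_0).
$$

Next, fix a unit vector $\mathbf v$ and an orthogonal matrix $U$ with first row $\mathbf v^T$. Let $T$ be the linear isometry of the parameter space that replaces $W^{(l)}$ by $UW^{(l)}$. Then
$$
\mathbf v^T\mathbf z^{(l)}(\theta)=z_1^{(l)}(T\theta).
$$
So $q(\mathbf v)$ equals $Q(z_1^{(l)})$ computed around the center $T\theta_0$. This center has the same law as $\theta_0$, hence $\mathbb E\,q(\mathbf v)=\varepsilon_l$. Conditioning on $\mathbf w_0$ now gives $\mathbb E\,q(\mathbf w_0)=\varepsilon_l\,\mathbb E\|\mathbf w_0\|\le\varepsilon_l\sqrt{m_l}$. $\square$

**Completing the induction.** The two properties give the main result.

**Theorem 2 (Linearization error at finite width).** *Under Assumptions 1 and 2, every pre-activation, including the output, satisfies*
$$
\mathbb E\,Q\big(z_i^{(l)}\big)\le CR^2\sum_{k=1}^{l-1}\sqrt{\frac{\log(2m_k)}{m_k}}.
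$$

*Proof.* Apply Theorem 1 to $z_i^{(l+1)}$ and take expectations. By Lemma 2, Eq. (4) and the independence of $\mathbf w_0$ and $J_l$,
$$
\varepsilon_{l+1}\le\lambda\varepsilon_l+\frac{R^2}{\sqrt{m_l}}\Big(\frac\beta2\sqrt{2\log(2m_l)}\;\mathbb EJ_l^2+\lambda\,\mathbb EJ_l\Big).
$$
By Lemma 1, this gives Eq. (2). Iterate from $\varepsilon_1=0$. $\square$

**Corollary 1 (The theorem of Liu et al., 2022).** *Suppose Assumption 1 holds, and fix $R>0$ and $l\le L$. As $m_1,\dots,m_{l-1}\to\infty$ sequentially, $Q(z_i^{(l)})\to0$ in mean, and hence in probability. Thus the network and each of its pre-activations become linear in every $O(1)$-neighborhood of the initialization.*

*Proof.* Apply Theorem 2 to the network truncated at layer $l$, with $\kappa=1$ as in Remark 2. $\square$

**Remark 3 (The sequential limit needs even less).** For Corollary 1 alone, Lemma 2 can be replaced by the triangle inequality $\mathbb E\,q(D\mathbf w_0)\le\lambda m_l\varepsilon_l$, because $\varepsilon_l$ tends to zero while $m_l$ is still fixed. The matrix bound in Eq. (4) can be dropped as well. Indeed, $W=W_0^{(l+1)}$ satisfies $\|W\|^2/m_l\le1+\|WW^T/m_l-I\|_F$, and this Frobenius norm has second moment $m_{l+1}(m_{l+1}+1)/m_l\to0$.

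**Remark 4 (The rate in the width is optimal).** Take $L=2$, $\mathbf x\ne0$ and $\sigma$ the softplus function. Choose the hidden neuron whose output weight is largest in absolute value, and move its incoming weights by $R\mathbf x/\|\mathbf x\|$. By strict convexity of $\sigma$, the expected error is $c\,\mathbb E\|\mathbf w_0\|_\infty/\sqrt{m_1}$, with $c>0$ independent of $m_1$. This is of order $\sqrt{\log m_1/m_1}$.

**Extension to DenseNet.** In a DenseNet (Huang et al., 2017), layer $l+1$ reads the concatenation of $\alpha^{(0)},\dots,\alpha^{(l)}$ and is scaled by $1/\sqrt{n_l}$, where $n_l=m_0+\dots+m_l$. The proof of Lemma 1 applies to this concatenation. On the right-hand sides of its recursions, replace $m_l$, $A_l$ and $J_l$ by $n_l$, $\sum_{k=0}^lA_k$ and $\sum_{k=1}^lJ_k$. Each pre-activation is a linear term plus $l$ assembly models, with coefficients $\sqrt{m_k/n_l}\le1$. Theorem 1 and Lemma 2 apply to each of them, so
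$$
\varepsilon_{l+1}\le\sum_{k=1}^l\Big(\lambda\varepsilon_k+CR^2\sqrt{\log(2m_k)/m_k}\Big).
$$
Hence Theorem 2 and Corollary 1 hold for DenseNet too.

## 4 Conclusion and Future Directions

Transition to linearity follows from two facts about a layer of width $m$. The layer moves by a bounded amount in Euclidean norm, so assembling it creates an error of only $O(\sqrt{\log m/m})$. Its weights are rotation invariant, so assembling it multiplies the earlier error by at most $\lambda$. Neither fact requires the neurons to be independent or the width to be infinite.

Assumption 2 is used only in Lemma 1. A finer treatment of the new error might therefore cover simultaneous limits in which later layers are much wider than earlier ones. It would also be useful to find an equally short substitute for Lemma 2 for sparse architectures and non-Gaussian weights.

## A The constant in the one-step bound

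Theorem 4 of Liu et al. (2022) is the inductive step of their proof, with the weights of layer $l+1$ frozen. Eq. (2) already gives its rate. Its constant is expressed through the smoothness $\beta_*$ of the post-activations as functions of $\theta$. We recover that constant here, and only for this purpose do we use their idea of orthogonal gradients. Their statement prints $R$, where the two displays that prove it give $R^2$.

**Proposition 1.** *Suppose Assumption 1 holds. Fix $m_l$ and $\beta_*$, let $\mathbf w_0$ be a row of $W_0^{(l+1)}$, and put $F=\mathbf w_0^T\alpha^{(l)}/\sqrt{m_l}$. On the event that every $\alpha_i^{(l)}$ is $\beta_*$-smooth on $B$,*
$$
Q(F)\le\frac{\beta_*R^2}{2\sqrt{m_l}}\|\mathbf w_0\|_\infty+o(1),
$$
*where $o(1)$ tends to zero in probability as $m_1,\dots,m_{l-1}\to\infty$ sequentially.*

*Proof.* Let $\mathbf u_i=\nabla z_i^{(l)}(\theta_0)$ and take $i\ne j$. If $l=1$, then $\mathbf u_i^T\mathbf u_j=0$. Otherwise $\mathbf u_i^T\mathbf u_j=\mathbf v_i^TK\mathbf v_j/m_{l-1}$. Here $\mathbf v_i,\mathbf v_j$ are rows of $W_0^{(l)}$, and $K=\nabla\alpha^{(l-1)}(\theta_0)\nabla\alpha^{(l-1)}(\theta_0)^T$ is independent of them. By Lemma 1,
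$$
\mathbb E(\mathbf u_i^T\mathbf u_j)^2=\frac{\mathbb E\|K\|_F^2}{m_{l-1}^2}\le\frac{\lambda^4\,\mathbb EJ_{l-1}^4}{m_{l-1}}\to0.\tag{6}
$$

Let $\rho_i(\Delta)$ be the first-order Taylor remainder of $\alpha_i^{(l)}$ at $\theta_0+\Delta$, and let $\phi_i(t)$ be that of $\sigma$ around $z_{i,0}^{(l)}$ with increment $t$. Then
$$
|\rho_i(\Delta)-\phi_i(\mathbf u_i^T\Delta)|\le\lambda Q(z_i^{(l)})=o(1)
$$
uniformly in $\|\Delta\|\le R$, by Corollary 1.

Fix $\eta>0$. If $\|\mathbf u_i\|\le\eta$, then $|\rho_i(\Delta)|\le\beta\eta^2R^2/2+o(1)$. Otherwise put $\mathbf n_i=\mathbf u_i/\|\mathbf u_i\|$. Projecting $\Delta$ onto $\mathbf n_i$ does not change $\mathbf u_i^T\Delta$, so
$$
|\rho_i(\Delta)|\le\big|\rho_i\big((\mathbf n_i^T\Delta)\mathbf n_i\big)\big|+o(1)\le\tfrac12\beta_*(\mathbf n_i^T\Delta)^2+o(1).
$$
By Eq. (6), these vectors $\mathbf n_i$ have Gram matrix $I+o(1)$. Hence
$$
\sum_i|\rho_i(\Delta)|\le\tfrac12\beta_*R^2+\tfrac12m_l\beta\eta^2R^2+o(1).
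$$
Multiply by $\|\mathbf w_0\|_\infty/\sqrt{m_l}$ and let $\eta\to0$. $\square$

## B Bounding the Hessian on the whole ball

The same recursion controls $\mathcal H(F):=\sup_B\|\nabla^2F\|$, the quantity studied by Liu et al. (2020). This bounds the quadratic form in Eq. (1) for every $\xi\in B$, and it shows that the gradient is nearly constant on $B$.

**Proposition 2.** *Under Assumptions 1 and 2,*
$$
\mathbb E\,\mathcal H\big(z_i^{(l)}\big)\le C(1+R)\sum_{k=1}^{l-1}\sqrt{\frac{\log(2m_k)}{m_k}}.
$$

*Proof.* Dots denote derivatives along a unit-speed line through $\theta\in B$. Write $\mathbf z=\mathbf z^{(l)}$, $\alpha=\alpha^{(l)}$, $W=W^{(l+1)}$ and $D_\theta=\operatorname{diag}(\sigma'(\mathbf z))$, so that $D=D_{\theta_0}$. Then
$$
\ddot\alpha=D_\theta\ddot{\mathbf z}+\mathbf s,\qquad \sqrt{m_l}\;\ddot{\mathbf z}^{(l+1)}=W\ddot\alpha+2\dot W\dot\alpha,
$$
where $s_j=\sigma''(z_j)\dot z_j^2$, and so $\|\mathbf s\|\le\|\mathbf s\|_1\le\beta J_l^2$.

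Let $S_l$ be the supremum of $\|\ddot{\mathbf z}^{(l)}\|$ over all such points and directions. Then $S_1=0$ and $S_{l+1}\le M_l(\lambda S_l+\beta J_l^2)+2\lambda J_l$, with $M_l$ as in Eq. (5). Since $M_l$ is independent of $(S_l,J_l)$, Lemma 1 gives $\mathbb ES_l^2\le C$ for $l\le L-1$.

For the $i$-th row $\mathbf w$ of $W$,
$$
\sqrt{m_l}\;\ddot z_i^{(l+1)}=\mathbf w_0^TD\ddot{\mathbf z}+\mathbf w_0^T\big[(D_\theta-D)\ddot{\mathbf z}+\mathbf s\big]+(\mathbf w-\mathbf w_0)^T\ddot\alpha+2\dot{\mathbf w}^T\dot\alpha .
$$
The Cauchy–Schwarz inequality gives $\|(D_\theta-D)\ddot{\mathbf z}\|_1\le\beta RJ_lS_l$. The last three terms are therefore bounded in total by
$$
\beta\|\mathbf w_0\|_\infty(RJ_lS_l+J_l^2)+R(\lambda S_l+\beta J_l^2)+2\lambda J_l,
$$
which has expectation at most $C(1+R)\sqrt{\log(2m_l)}$.

The first term is bounded by $\mathcal H(\mathbf w_0^TD\mathbf z)$. Like $Q$, the functional $\mathcal H$ is a seminorm that is unchanged when the function and the center are moved by the same linear isometry. Also, $\mathcal H(\mathbf v^T\mathbf z)$ depends only on the first $l$ layers. So the proof of Lemma 2 applies word for word, and $h_l:=\mathbb E\,\mathcal H(z_i^{(l)})$ satisfies
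$$
h_1=0,\qquad h_{l+1}\le\lambda h_l+C(1+R)\sqrt{\log(2m_l)/m_l}.
$$
Iterating proves the claim. $\square$
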